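# On small formulations of connectivity constraints: a dichotomy for induced-minor-closed classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The connected subgraph polytope of a graph is the convex hull of its connected vertex sets. It has small extended formulations for some very sparse graphs, such as forests, and for some very dense ones, such as graphs without three independent vertices. We determine exactly which graph classes closed under vertex deletion and edge contraction admit formulations of quasi-polynomial size. There are two obstructions: the planar graphs, and the split graphs whose independent vertices have degree at most two. If such a class omits at least one graph of each kind, then its $n$-vertex members have exact formulations of size $2^{O(\log^8 n)}$, and the maximum-weight connected subgraph and node-weighted Steiner tree problems can be solved on them in quasi-polynomial time. Otherwise both problems are NP-hard on the class, and in the worst case a linear program needs size $2^{n^{\Omega(1)}}$ even to approximate the polytope within a factor $n^{1/3}$.

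**Keywords:** connected subgraph polytope; extended formulation; maximum-weight connected subgraph; Steiner tree; induced minor

## 1 Introduction

Integer programs for districting, forest planning and network analysis often require the selected vertices of a graph to form a connected set. The strongest linear model of this requirement is the following polytope. Throughout, $G=(V,E)$ is a simple graph with $n\ge 2$ vertices. A set $S\subseteq V$ is *connected* if it is empty or $G[S]$ is connected.

**Definition 1.** *The connected subgraph polytope of $G$ is*
$$\mathscr P(G):=\operatorname{conv}\{x^S\mid S\subseteq V\text{ is connected}\},$$
*where $x^S$ is the characteristic vector of $S$.*

Wang, Buchanan and Butenko [23] described $\mathscr P(G)$ in two opposite situations. Apart from bounds on the variables, the indegree inequalities suffice exactly for forests, and the separator inequalities suffice exactly when the independence number $\alpha(G)$ is at most two. Both cases yield small extended formulations. This raises a question that does not depend on a choice of inequalities: for which graphs can connectivity be imposed exactly by a small linear program?

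An *induced minor* of $G$ is a graph obtained from $G$ by deleting vertices and contracting edges. Both classes of [23] are closed under these operations. The operations also arise in computation, since a vertex fixed to zero is deleted, and adjacent vertices that must be selected together are merged. We answer the question, at the level of quasi-polynomial size, for every class closed under induced minors.

**Definition 2.** *A thin split graph is a graph whose vertices can be partitioned into a clique and an independent set of vertices of degree at most two. The graph $M_k$ consists of a clique $\{x_1,y_1,\dots,x_k,y_k\}$ and vertices $a_1,\dots,a_k$ with $N(a_i)=\{x_i,y_i\}$. We write $\eta(G)$ for the least $k$ such that neither the $k\times k$ grid nor $M_k$ is an induced minor of $G$.*

The *size* of an extended formulation is its number of inequalities. A polyhedron $Q$ is a *$\rho$-approximation* of $\mathscr P(G)$ if $\mathscr P(G)\subseteq Q\subseteq\rho\mathscr P(G)$.

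**Theorem 1 (dichotomy).** *Let $\mathcal C$ be a class of graphs closed under induced minors.*

1. *Suppose that $\mathcal C$ omits some planar graph and some thin split graph. Then $\mathscr P(G)$ has an extended formulation of size $2^{O(\log^8n)}$ for every $G\in\mathcal C$. The maximum-weight connected subgraph (MWCS) and node-weighted Steiner tree problems can be solved on $\mathcal C$ with $2^{O(\log^8 n)}$ arithmetic operations. The implied constants depend on $\mathcal C$.*
2. *Otherwise both problems are NP-hard on $\mathcal C$. In the worst case over $\mathcal C$, size $2^{n^{\Omega(1)}}$ is necessary both for linear extended formulations of $n^{1/3}$-approximations of $\mathscr P(G)$ and for exact semidefinite extended formulations of $\mathscr P(G)$.*

The substance lies in the first part, which follows from a bound valid for all graphs.

**Theorem 2.** *Given $G$ and an integer $k\ge\eta(G)$, one can construct an extended formulation of $\mathscr P(G)$ of size $2^{k^{O(1)}\log^8n}$, in time $2^{k^{O(1)}\log^8n}$. The same bound applies to the number of arithmetic operations needed to solve MWCS on $G$.*

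Forests have $\eta(G)=2$, and every graph has $\eta(G)\le\alpha(G)+1$. The parameter is also bounded on graphs of bounded treewidth and on graphs without asteroidal triples. When a single induced minor is excluded, the dichotomy is explicit.

**Corollary 1.** *The graphs with no induced minor $H$ fall under the first part of Theorem 1 if and only if $H$ consists of a clique on at most four vertices and an independent set of vertices of degree at most two.*

The two classes of [23] correspond to a triangle and to three isolated vertices.

### 1.1 Our contributions

In Section 2, we prepare tools for finding a clique minor and routing pairs of vertices to it.

In Section 3, we show that when $\eta(G)$ is small, every vertex set $L$ can be broken up cheaply. After deleting a few vertices and the neighborhoods of a few members of $L$, no block contains most of $L$. It is essential that these neighborhoods are centered in $L$.

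In Section 4, we prove the main structural result. For graphs with bounded $\eta$, we construct quasi-polynomially many balanced cuts, each with a polylogarithmic set of exceptional vertices. For every $S\subseteq V$, one of these cuts has the property that its crossing edges can be deleted without disconnecting any component of $G[S]$.

In Section 5, we turn these cuts into an extended formulation, which can also accommodate side constraints with small integer coefficients.

In Section 6, we prove the lower bounds by combining known reductions and rank bounds.

### 1.2 Preliminaries and related work

Beyond the classes of [23], compact formulations of $\mathscr P(G)$ are known for $\alpha(G)\le3$ [20] and for bounded treewidth [18]. Node-weighted Steiner tree is polynomial when a decomposition of bounded mim-width is given [3]. Bodlaender et al. [4] classified its complexity when one induced subgraph is forbidden. To our knowledge, no classification for induced-minor-closed classes was known, for either the polytope or the optimization problems. Our bounds are quasi-polynomial, so they do not replace the polynomial bounds in these special cases.

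Deleting a few neighborhoods to break up a graph is a familiar idea in quasi-polynomial algorithms for independent set [15]. Gartland and Lokshtanov conjectured that excluding a planar induced minor yields balanced separators covered by boundedly many neighborhoods [14]. Excluding a planar induced minor alone does not make independent set tractable, as shown by Bonnet and Chang (see [5]). Our proof does not use the separator conjecture.

For $X\subseteq V$, let $N(X)$ be the set of vertices outside $X$ with a neighbor in $X$, and let $N[X]=X\cup N(X)$. A *block* is the vertex set of a maximal connected subgraph without a cut vertex, so bridges and isolated vertices count as blocks. A *model* of a graph $H$ assigns disjoint nonempty connected *branch sets* to the vertices of $H$, so that adjacent vertices receive adjacent sets. A *row* of a grid model is the union of the branch sets in one row of the grid.

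We use the following form of the grid minor theorem.

**Theorem 3 ([9, 17, 22]).** *There is a constant $c$ with the following property. Let $g\ge2$ and $T\subseteq V$. Suppose that for every $Y\subseteq V$ with $|Y|\le g^c$, some component $C_Y$ of $G-Y$ contains more than $\frac23|T|$ vertices of $T$. Then $G$ has a model of the $g\times g$ grid such that, whenever $|Y|<g$, the component $C_Y$ contains every row that avoids $Y$.*

In the usual terminology, the components $C_Y$ define a tangle, and the model comes from a wall whose tangle is a restriction of it. Robertson, Seymour and Thomas [22] proved this with a larger bound, which would suffice for Theorem 1. The polynomial bound follows from [9] by way of [17, Section 14].

**Lemma 1.** *Planar graphs and thin split graphs are both closed under induced minors. Every planar graph on $h$ vertices is an induced minor of a grid of side $O(h)$. Every thin split graph on $h$ vertices is an induced minor of $M_h$.*

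*Proof.* The closure properties are immediate. A planar graph on $h$ vertices is a minor of a grid of side $g=O(h)$ [22]. It is therefore an induced minor of that grid with every edge subdivided once, which is an induced subgraph of the $2g\times2g$ grid.

For a thin split graph, give each vertex $v$ its own triangle $a_vx_vy_v$ of $M_h$. If $v$ is in the clique, keep only $x_v$. Otherwise keep $a_v$ and $\deg(v)$ of its neighbors, and contract these into the vertices $x_u$, $u\in N(v)$, one into each. ∎

## 2 Routing to a Clique Minor

This section adapts standard ideas from graph minor theory. A *clique model of order $q$* is a model of the complete graph on $q$ vertices.

### 2.1 Finding a clique model

A large grid minor yields either a large induced grid minor or a large clique minor; see Fomin, Golovach and Thilikos [11]. We need a version that locates the clique model.

**Lemma 2.** *Let $\eta(G)\le k$, let $q\ge1$, and suppose that the hypothesis of Theorem 3 holds with $g=q(3k+2)$. Then $G$ has a clique model of order $q$ such that, whenever $|Y|<q$, the component $C_Y$ contains every branch set that avoids $Y$.*

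*Proof.* Contract the branch sets of the grid model and delete all other vertices. The resulting induced minor has vertex set $\{1,\dots,g\}^2$ and contains the grid. Call an edge a *jump* if its ends differ by at least two in some coordinate. Divide the grid into $q^2$ square tiles of side $3k+2$.

The $3k\times3k$ interior of every tile contains both ends of a jump. Otherwise, divide the interior into $3\times3$ squares, delete the four corners of each square, and contract its other five vertices. This produces the $k\times k$ grid as an induced minor.

Fix a tile and such a jump, from $(a,b)$ to $(a',b')$, where the first coordinate is the column. Suppose that $a'\ge a+2$, and define two subsets of the tile.

- The *horizontal set* consists of the left and right sides without their corners, row $b$ from the left side to $(a,b)$, and row $b'$ from $(a',b')$ to the right side.
- The *vertical set* consists of the top and bottom sides without their corners, and column $a+1$.

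These sets are connected, disjoint and adjacent. If instead the rows of the two ends differ by at least two, the transposed construction gives horizontal and vertical sets with the same properties.

Let $\mathrm{Hor}_i$ be the union of the horizontal sets in the $i$th row of tiles, and $\mathrm{Ver}_j$ the union of the vertical sets in the $j$th column of tiles. These $2q$ sets are disjoint and connected, and every $\mathrm{Hor}_i$ is adjacent to every $\mathrm{Ver}_j$. Hence the sets $\mathrm{Hor}_i\cup\mathrm{Ver}_i$, expanded back into $G$, form a clique model.

Each of its branch sets meets at least $q$ rows of the grid model. If $|Y|<q$, one of these rows avoids $Y$ and lies in $C_Y$. So a branch set that avoids $Y$ lies in $C_Y$. ∎

### 2.2 Packing and covering arms

Fix a graph $F$ with a clique model of order $q$. A vertex set is *large* if it contains a branch set, and an *arm* is a large connected set. Any two disjoint arms are adjacent.

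If $|Y|<q$, all arms that avoid $Y$ lie in one component of $F-Y$. Denote its vertex set by $\beta(Y)$. We say that $Y$ *cuts off* $X$ if $X\cap\beta(Y)=\emptyset$. A set $X$ with $|X|\le q$ is *free* if no set of fewer than $|X|$ vertices cuts it off.

The next lemma is a variant, with a weaker bound, of a lemma of Robertson and Seymour [21].

**Lemma 3.** *If $X$ is free, $|X|=p$ and $q\ge p^2+p$, then there are $p$ disjoint arms, each containing one vertex of $X$.*

*Proof.* Fix a root and a spanning tree in every branch set. We first construct disjoint families $\mathcal J_1,\dots,\mathcal J_p$ of $p$ branch sets each. For each $i$ we also construct a system $\mathcal L_i$ of $p$ disjoint paths from $X$ to the roots of $\mathcal J_i$ that meets no branch set outside $\mathcal J_1\cup\dots\cup\mathcal J_i$.

At step $i$, call a branch set *new* if it belongs to no earlier family. A set $Y$ with $|Y|<p$ avoids some new branch set, so $\beta(Y)$ contains a new root as well as a vertex of $X$. By Menger's theorem there are $p$ disjoint paths from $X$ to new roots. Choose them with as few edges outside the spanning trees as possible. This defines $\mathcal L_i$ and $\mathcal J_i$.

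Suppose that $\mathcal L_i$ meets a new branch set $K\notin\mathcal J_i$. Follow the tree of $K$ from its root until first reaching a vertex $v$ of $\mathcal L_i$. Replace the part of that path after $v$ by this tree path. The discarded part joined two different branch sets, so it used an edge outside the trees. This contradicts minimality.

Now contract $p$ further branch sets into a set $R$ of $p$ vertices. In the contracted graph, any set of fewer than $p$ vertices avoids all members of some $\mathcal J_i$, one path of $\mathcal L_i$, and one vertex of $R$. It therefore does not separate $X$ from $R$. Menger's theorem gives $p$ disjoint paths from $X$ to $R$, which become the required arms when the contractions are undone. ∎

The following packing and covering statement is in the spirit of the odd clique minor theorem of Geelen et al. [16].

**Lemma 4.** *Let $r\ge1$ and $q\ge4r^2+2r$, and let $\mathcal E$ be a family of two-element vertex sets of $F$. At least one of the following holds.*

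1. *There are $r$ disjoint pairs in $\mathcal E$ and $2r$ disjoint arms, each containing one of their $2r$ vertices.*
2. *There is a set $Z$ with $|Z|<4r^2$ such that each pair in $\mathcal E$ is cut off by $Z\cup\{w\}$ for some vertex $w$, which may depend on the pair.*

*Proof.* Let $X$ be a free union of $j\le r$ disjoint pairs from $\mathcal E$, with $j$ maximum. If $j=r$, apply Lemma 3. So assume $j<r$.

If $C$ is large, every branch set that avoids $N(C)$ lies in $C$. Consequently,
$$\beta(Y)\subseteq C\quad\text{whenever }C\text{ is large},\ N(C)\subseteq Y\text{ and }|Y|<q.\tag{1}$$

Let $\mathcal D$ be the family of large sets disjoint from $X$. By (1) and freeness, $|N(C)|\ge2j$ for all $C\in\mathcal D$. The family is closed under unions. If $C,C'\in\mathcal D$ have at most $2j+1$ neighbors each, then also $C\cap C'\in\mathcal D$, because $q>4j+2$. We use the submodular inequality
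$$|N(C\cap C')|+|N(C\cup C')|\le|N(C)|+|N(C')|.\tag{2}$$

Let $C_0$ be inclusion-minimal among the members of $\mathcal D$ with exactly $2j$ neighbors. One such member is $V(F)\setminus X$. Let $\mathcal M$ consist of the inclusion-minimal sets among the members of $\mathcal D$ with at most $2j+1$ neighbors.

For $C\in\mathcal M$, inequality (2) gives $|N(C\cap C_0)|\le2j+1$, so $C\subseteq C_0$. For distinct $C,C'\in\mathcal M$, minimality gives $|N(C\cap C')|\ge2j+2$. Then $|N(C\cup C')|\le2j$ by (2), so $C\cup C'=C_0$.

It follows that each vertex of $N(C_0)$ is missing from $N(C)$ for at most one $C\in\mathcal M$. Thus at most $2j$ members of $\mathcal M$ fail to satisfy $N(C_0)\subseteq N(C)$. Let $Z$ be the union of their neighborhoods and $N(C_0)$. Then
$$|Z|\le2j(2j+1)+2j<4r^2,\qquad |N(C)\setminus Z|\le1\ \text{ for all }C\in\mathcal M.$$

Finally, let $e\in\mathcal E$. Some set $Y$ of at most $2j+1$ vertices cuts off $X\cup e$. If $e$ meets $X$, take $Y=X\cup e$, and otherwise use the maximality of $j$. The set $\beta(Y)$ contains some $C\in\mathcal M$, and $C$ avoids $e$. Choose $w$ with $N(C)\subseteq Z\cup\{w\}$. By (1), the set $Z\cup\{w\}$ cuts off $e$. ∎

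## 3 Shrinking Blocks with Few Neighborhoods

This section contains the only use of the excluded graph $M_k$.

**Theorem 4.** *There is an integer $s=s(k,n)\le k^{O(1)}\log^2n$ with the following property. Let $G$ have at most $n$ vertices and $\eta(G)\le k$, and let $L\subseteq V$. Then there are $U\subseteq L$ and $Y\subseteq V$, with $|U|,|Y|\le s$, such that no block of $G-N[U]-Y$ contains more than $\frac34|L|$ vertices of $L$.*

*Proof.* Let $\lambda=\lceil\log_2(n+1)\rceil$, so that there are fewer than $2^{z\lambda}$ vertex sets of size less than $z$. Put
$$t=4k^2\lambda,\quad r=8k^2,\quad m=4r^2\lambda,\quad q=4r^2+2r,\quad g=q(3k+2),$$
and let $s=\max\{tm,\lceil g^c\rceil\}$.

Call a set *heavy* if it contains more than $\frac34|L|$ vertices of $L$. Suppose that $G-N[U]-Y$ has a heavy block for all permitted $U$ and $Y$. Then $|L|>s$, since otherwise we could take $U=L$. In particular, heavy blocks have at least three vertices. We will construct $M_k$ as an induced minor.

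**Step 1: sampling groups.** Draw groups $A_1,\dots,A_t$, each consisting of $m$ independent uniform samples from $L$. Define
$$G_0=G-N\Big[\bigcup_j A_j\Big],\qquad G_i=G-N\Big[\bigcup_{j\ne i}A_j\Big]\quad(1\le i\le t).$$
The graph $G_i$ is independent of $A_i$. For a fixed set $Z$ with $|Z|<4r^2$, the group $A_i$ therefore misses the heavy block of $G_i-Z$ with probability at most $4^{-m}$. Since $t\,2^m4^{-m}<1$, we can fix the groups so that
$$A_i\text{ meets the heavy block of }G_i-Z\quad\text{for all }i\ge1\text{ and }|Z|<4r^2.\tag{3}$$

Apply Lemma 2 to $G_0$ with $T=L\cap V(G_0)$. We obtain a clique model of order $q$ in $G_0$, and all arms below refer to this model. Write $\beta_i$ for the map $\beta$ in $G_i$. If $|Y|<q$, then $\beta_i(Y)$ contains the heavy component of $G_0-Y$, so it is heavy.

**Step 2: many forks for each group.** Fix $i\ge1$. Apply Lemma 4 in $G_i$ to the pairs of vertices that have a common neighbor in $A_i\cap V(G_i)$.

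Suppose that the second outcome holds with a set $Z$. By (3), some $a\in A_i$ lies in the heavy block $B$ of $G_i-Z$. Let $x,y$ be two neighbors of $a$ in $B$. For every vertex $w$, the set $B\setminus\{w\}$ is connected and contains more than $\frac14|L|$ vertices of $L$. It therefore meets $\beta_i(Z\cup\{w\})$ and lies inside it. As it contains $x$ or $y$, the pair $\{x,y\}$ is not cut off, a contradiction.

So we obtain $r$ pairs and $2r$ disjoint arms in $G_i$. Consider one pair, with common neighbor $a\in A_i\cap V(G_i)$. Replace each of its two arms by a branch set $K$ that it contains, together with a shortest path within the arm from $K$ to $N(a)$. Since $K\subseteq V(G_0)$ avoids $N[a]$, each new arm avoids $a$ and contains exactly one neighbor of $a$.

Call $a$ together with these two arms a *fork*. We have $r$ forks in $G_i$ whose $2r$ arms are disjoint.

**Step 3: one fork from each group.** Independently for each $i$, choose one of its $r$ forks uniformly at random. A fixed set $Z$ with $|Z|<4k^2$ meets an arm of the chosen fork with probability less than $1/2$. There are fewer than $2^t$ such sets. Hence we can choose the forks so that
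$$\text{every }Z\text{ with }|Z|<4k^2\text{ avoids both arms of some chosen fork.}\tag{4}$$

Let $a_i$ be the vertex of the $i$th chosen fork, and let $x_i,y_i$ be its neighbors in the two arms. Let $F$ be the subgraph induced by $V(G_0)$ and all the chosen arms.

The set $N[a_i]$ avoids $G_0$ and every $G_j$ with $j\ne i$. So the vertices $a_i$ are distinct and pairwise nonadjacent, they lie outside $F$, and
$$N(a_i)\cap V(F)=\{x_i,y_i\}.$$

**Step 4: the induced minor.** Apply Lemma 4 in $F$ to the pairs $\{x_i,y_i\}$, with $k$ in place of $r$. Given $Z$ with $|Z|<4k^2$, take the fork provided by (4). For every $w$, one of its arms avoids $Z\cup\{w\}$, so its pair is not cut off. Thus the second outcome is impossible.

We obtain $k$ pairs and $2k$ disjoint arms in $F$, each containing one vertex of these pairs. Contract the arms, keep the corresponding $k$ vertices $a_i$, and delete everything else. The arms become a clique, and each remaining $a_i$ is adjacent to exactly its own two clique vertices. The result is $M_k$, contradicting $\eta(G)\le k$. ∎

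## 4 Balanced Cuts that Preserve Connectivity

A partition $(V_1,V_2,Z)$ of $V$, with empty parts allowed, *preserves* $S\subseteq V$ if deleting all edges between $V_1$ and $V_2$ does not change the vertex sets of the components of $G[S]$. This section proves the following theorem.

**Theorem 5.** *There is $\ell=\ell(k,n)\le k^{O(1)}\log^5n$ with the following property. Given $G$ and $k\ge\eta(G)$, one can list $n^{O(\ell)}$ partitions $(V_1,V_2,Z)$ of $V$ in time $n^{O(\ell)}$, each with $|V_1|,|V_2|\le2n/3$ and $|Z|\le\ell$, such that every $S\subseteq V$ is preserved by one of them.*

We define a process that does not refer to $S$ and has few possible runs. We then show that every $S$ has a suitable run. Neighborhoods in this section are always taken in $G$.

### 4.1 States and moves

Consider a triple $(F,B,Z)$, where $F$ is a spanning subgraph of $G$ and $B,Z\subseteq V$ are disjoint. Its *pieces* are the components that remain after deleting from $F-Z$ all edges with both ends in $B$. The triple is a *state* if:

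- **(S1)** $F[B\cup Z]=G[B\cup Z]$;
- **(S2)** every piece has at most one vertex in $B$;
- **(S3)** every piece has at most $n/2$ vertices.

The initial state is $(G,V,\emptyset)$.

A *move* first chooses sets $U\subseteq Y\subseteq B$, which determine
$$X=(N(U)\cap B)\setminus Y,\qquad J=G[B\setminus(X\cup Y)].$$
It then chooses $B'$, which is either empty or a block of $J$. The result is $(F',B',Z\cup Y)$, where $F'$ arises from $F$ by deleting every edge that lies inside $B\setminus Y$ and has an end in $X$.

We say that the vertices of $X$ are *detached*. They never return to $B\cup Z$, and their edges to $U$ are never deleted. A move is *legal* if its result is a state.

**Lemma 5.** *In any state, let $U\subseteq Y\subseteq B$. After adding at most one vertex of $J$ to $Y$, one can choose $B'$ so that the move is legal.*

*Proof.* Every move preserves (S1), since each deleted edge has a detached end.

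The graph $F'[B\setminus Y]$ consists of $J$ and the isolated vertices $X$. By (S2), each new piece is either contained in an old piece, or is the union of the old pieces meeting one component of $J-E(J[B'])$. No such component contains two vertices of the block $B'$. So (S2) is preserved as well.

For (S3), weight each vertex of $J$ by the size of its old piece. The total weight is at most $n$. Call a component *big* if its weight exceeds $n/2$.

If $J$ has no big component, take $B'=\emptyset$. If $J-v$ has none for some $v$, add $v$ to $Y$, which leaves $X$ unchanged, and take $B'=\emptyset$.

Otherwise let $C$ be the big component of $J$, and let $C_v$ be the big component of $J-v$ for $v\in C$. The incidences between the vertices and the blocks of $C$ form a tree. For each vertex $v$, direct one tree edge from $v$ to the unique block that contains $v$ and meets $C_v$. Direct its other tree edges toward $v$.

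Any sink is a block $B'$ to which all its vertices point. For $v\in B'$, the component of $J-E(J[B'])$ containing $v$ avoids $C_v$, so it is not big. All other components avoid $C$ and are not big either. ∎

### 4.2 Halving a dominating set

Fix $S\subseteq V$. A *guard* for a state $(F,B,Z)$ is a set $D\subseteq S\cap(B\cup Z)$ with $S\cap B\subseteq N[D]$. Let $s$ be as in Theorem 4, and put $d=\lceil6(1+\ln n)\rceil$.

**Lemma 6.** *Let $\eta(G)\le k$, and let $D$ be a guard for $(F,B,Z)$. There are $O(\log n)$ legal moves, each with $|Y|\le s(d+2)+1$, that lead to a state $(F',B',Z')$ such that:*

1. *$F'[S]$ and $F[S]$ have the same components;*
2. *the new state has a guard of size at most $|D|/2$.*

*Proof.* Put $S^*=(S\cap B)\cup D$. By (S1), we have $F[S^*]=G[S^*]$, and $D$ dominates this graph.

Enlarge $D$ to a set $D^+\subseteq S^*$, with $|D^+|\le3|D|$, that meets each component of $G[S^*]$ in a connected set. This is the standard argument of Duchet and Meyniel [10]. As long as two components of the dominating set lie in one component of $G[S^*]$, some two of them can be joined by adding at most two vertices.

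Define
$$L=\{v\in S\cap B : |N[v]\cap D^+|\le d\}.$$

*The moves.* Let $\widetilde B$ denote the current value of $B$. While $L\cap\widetilde B\ne\emptyset$, apply Theorem 4 to $G[\widetilde B]$ and $L\cap\widetilde B$, obtaining sets $U$ and $Y_0$. Put
$$Y=U\cup Y_0\cup\big(N(U)\cap D^+\cap\widetilde B\big),$$
and make the legal move given by Lemma 5. Since $U\subseteq L$, the size of $Y$ is as claimed.

The graph $J$ of this move is an induced subgraph of $G[\widetilde B]-N[U]-Y_0$. So the move reduces $|L\cap\widetilde B|$ to at most three quarters of its value. After $O(\log n)$ moves, we reach a state $(F',B',Z')$ with $L\cap B'=\emptyset$.

*Connectivity.* By the choice of $Y$, no vertex of $D^+$ is detached, so $G[D^+]$ remains intact. Every vertex of $S^*\setminus D^+$ that is never detached keeps its edges to $D^+$. Every detached vertex of $S^*$ keeps an edge to the set $U$ of its move. The vertices of $U$ lie in $S^*$ and are never detached.

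Hence $F'[S^*]$ and $F[S^*]$ have the same components. Every edge removed from $F[S]$ lies inside $S\cap B\subseteq S^*$, so the first claim follows.

*The new guard.* If $S\cap B'=\emptyset$, the empty set is a guard. Otherwise every $v\in S\cap B'$ satisfies $|N[v]\cap D^+|>d$, and in particular $|D^+|>d$.

Draw $h=\lceil|D^+|(\ln n)/d\rceil$ independent uniform samples from $D^+$. For each $v\in S\cap B'$, they miss $N[v]$ with probability less than $1/n$. So some $D_0\subseteq D^+$ satisfies $S\cap B'\subseteq N[D_0]$ and
$$|D_0|\le h\le\frac{|D^+|(1+\ln n)}{d}\le\frac{|D^+|}6\le\frac{|D|}2.$$

It remains to move $D_0$ into $B'\cup Z'$. Let $u\in D_0\setminus(B'\cup Z')$. Neither $u$ nor any vertex of $B'$ has been detached, so all edges of $G$ from $u$ to $B'$ belong to $F'$. By (S2), the vertex $u$ has at most one neighbor in $B'$. Replace $u$ by this neighbor if it exists and belongs to $S$, and discard $u$ otherwise. Doing this for every such $u$ gives the required guard. ∎

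*Proof of Theorem 5.* In any state, the pieces can be grouped into two sets $V_1,V_2$ of size at most $2n/3$. If some piece has size at least $n/3$, take it as $V_1$. Otherwise add pieces to $V_1$ until its size reaches $n/3$ or no piece remains. Together with $Z$, this associates a partition with the state.

Let $S\subseteq V$. The set $S$ is a guard for the initial state. After at most $1+\log_2n$ applications of Lemma 6, we reach a state $(F,B,Z)$ with an empty guard, and $F[S]$ has the same components as $G[S]$. Since $S\cap B=\emptyset$, every edge of $F[S]$ has an end in $Z$ or lies within a piece. So the associated partition preserves $S$.

This run has $O(\log^2n)$ moves, each with $|Y|=O(s\log n)$. Enumerate all legal runs within these bounds and list their partitions. Each has $|Z|\le\ell$ for some $\ell=O(s\log^3n)$. There are $n^{O(s\log n)}$ choices of $(U,Y,B')$ per move, and hence $n^{O(\ell)}$ runs. ∎

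## 5 The Extended Formulation

We now apply Theorem 5 recursively, using two standard operations. Formulations of sizes $z_1,z_2$ give a formulation of size $z_1+z_2$ for the Cartesian product. By Balas' theorem [2], formulations of sizes $z_i$ for nonempty polytopes give a formulation of size $\sum_i(z_i+1)$ for the convex hull of their union.

*Proof of Theorem 2.* Let $W,R\subseteq V$ be disjoint, and let $\Pi$ be a partition of $R$. Define $\mathcal F(W,R,\Pi)$ to be the family of sets $S\subseteq W$ such that:

- every component of $G[S\cup R]$ meets $R$;
- each class of $\Pi$ lies within one component of $G[S\cup R]$.

The nonempty connected sets of $G$ are exactly the sets $S\cup\{v\}$ with $v\in V$ and $S\in\mathcal F(V\setminus\{v\},\{v\},\{\{v\}\})$. It therefore suffices to formulate the convex hulls of these families. The case $|W|\le1$ is trivial.

For $|W|\ge2$, a *choice* consists of:

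- a partition $(W_1,W_2,Z)$ from the list of Theorem 5 for $G[W]$;
- a set $Z'\subseteq Z$;
- two partitions $\Pi_1,\Pi_2$ of $R'=R\cup Z'$.

Let $\Pi_1\vee\Pi_2$ be their finest common coarsening. We require that each of its classes meets $R$, and that each class of $\Pi$ lies within one of its classes. We claim that
$$\mathcal F(W,R,\Pi)=\bigcup_{\text{choices}}\big\{S_1\cup Z'\cup S_2\ \big|\ S_i\in\mathcal F(W_i,R',\Pi_i),\ i=1,2\big\}.\tag{5}$$

If $S$ belongs to the right side, then in $G[S\cup R]$ every vertex is joined to $R'$, and each class of $\Pi_1\vee\Pi_2$ lies in one component. The requirements on the choice give $S\in\mathcal F(W,R,\Pi)$.

Conversely, let $S\in\mathcal F(W,R,\Pi)$, and take a partition that preserves $S$ in $G[W]$. Put $Z'=S\cap Z$ and $S_i=S\cap W_i$. Let $\Pi_i$ be the partition of $R'$ given by the components of $G[S_i\cup R']$.

Deleting the edges between $W_1$ and $W_2$ does not change the components of $G[S\cup R]$. What remains is the union of $G[S_1\cup R']$ and $G[S_2\cup R']$, whose common vertex set is $R'$. Thus every component of either graph meets $R'$, and $\Pi_1\vee\Pi_2$ records the components of $G[S\cup R]$ on $R'$. This proves (5).

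By (5), each convex hull is the convex hull of a union of products of smaller ones, with the coordinates in $Z$ fixed. Empty families are recognized recursively and omitted.

The recursion has depth $O(\log n)$, so $|R|=O(\ell\log n)$ throughout. Each step has at most
$$n^{O(\ell)}\cdot2^\ell\cdot n^{O(\ell\log n)}=2^{O(\ell\log^2n)}$$
choices. The total size and construction time are therefore $2^{O(\ell\log^3n)}=2^{k^{O(1)}\log^8n}$.

Evaluating (5) with maxima in place of unions and sums in place of products solves MWCS within the same bound. ∎

Node-weighted Steiner tree reduces to MWCS on the same graph, by negating the costs and giving each terminal a sufficiently large weight. The recursion also handles cardinality, budget and population constraints exactly.

**Corollary 2.** *Let $\eta(G)\le k$, and let $A\in\mathbb Z^{m\times n}$ have entries of absolute value at most $\Delta$, where $\Delta\ge1$. For every $b$, the polytope*
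$$\operatorname{conv}\{x^S\mid S\text{ is connected and }Ax^S\le b\}$$
*has an extended formulation of size $2^{k^{O(1)}\log^8n}(n\Delta)^{O(m\log n)}$.*

*Proof.* Refine each family in (5) by the value of $Ax^S$, and include the value of $Ax^{S_1}$ in each choice. This multiplies the number of choices by at most $(2n\Delta+1)^m$. At the top level, keep the values that satisfy the constraints. ∎

## 6 Lower Bounds for the Two Obstructions

In this section we complete the proof of Theorem 1. The NP-hardness reductions are classical [12, 13, 24], and their use for polytopes follows Avis and Tiwary [1].

### 6.1 Encoding vertex covers

Let $H$ be a graph with at least two edges. The crossover gadget of [13] gives, in polynomial time, a plane graph $P$ with $V(H)\subseteq V(P)$ and an integer $\gamma$ with the following properties (see also [1]). Every vertex cover of $P$ has at least $\gamma$ vertices outside $V(H)$. The covers with exactly $\gamma$ such vertices meet $V(H)$ in precisely the vertex covers of $H$.

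Place a new vertex in each face of $P$, adjacent to all vertices on the boundary of that face. Then subdivide each edge of $P$. Let $G_H$ be the resulting planar graph, and let $T$ be the set of all new vertices. For $X\subseteq V(P)$,
$$T\cup X\text{ is connected in }G_H\iff X\text{ is a vertex cover of }P.\tag{6}$$
Indeed, an uncovered edge leaves its subdivision vertex isolated. If all edges are covered, the vertices in any two faces that share an edge are joined through $X$. All face vertices are then connected to one another, and the rest of $T\cup X$ is attached to them.

For a thin split version, take $P=H$ and $\gamma=0$. Make $V(H)$ a clique, and let $T$ contain one vertex for each edge of $H$, adjacent to its two ends. Again (6) holds.

In either construction, write $x(W)=\sum_{v\in W}x_v$ and define
$$\phi(x)=x\big(V(P)\setminus V(H)\big)-\gamma+(\gamma+1)\sum_{v\in T}(1-x_v).$$
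On connected sets, $\phi$ is a nonnegative integer. The connected sets with $\phi=0$ contain $T$ and meet $V(H)$ in precisely the vertex covers of $H$.

**Proposition 1.** *On planar graphs, and on thin split graphs, Steiner tree and MWCS are NP-hard, and exact semidefinite extended formulations of $\mathscr P(G)$ have worst-case size $2^{n^{\Omega(1)}}$.*

*Proof.* Hardness follows from (6), since vertex cover is NP-hard even on planar graphs [13]. The face $\phi=0$ of $\mathscr P(G_H)$ projects onto the vertex cover polytope of $H$, which is affinely isomorphic to its stable set polytope. By Lee, Raghavendra and Steurer [19], stable set polytopes of $h$-vertex graphs can require semidefinite formulations of size $2^{h^{\Omega(1)}}$. ∎

### 6.2 Approximate formulations

We need two known facts. First, suppose that the inequalities $w^ax\le\mu$ are valid for $\mathscr P(G)$ and the sets $S_b$ are connected. If a $\rho$-approximation of $\mathscr P(G)$ has an extended formulation of size $z$, then the matrix with entries $\rho\mu-w^a(S_b)$ has nonnegative rank at most $z+1$ [6]. The second fact is the bound for shifted unique disjointness.

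**Theorem 6 ([7, 8]).** *Let $\sigma\ge1$. Consider a nonnegative matrix whose rows $a$ and columns $b$ are indexed by the subsets of an $h$-element set. If its entries equal $\sigma$ when $a\cap b=\emptyset$ and $\sigma-1$ when $|a\cap b|=1$, then its nonnegative rank is $2^{\Omega(h/\sigma)}$.*

**Proposition 2.** *For every sufficiently large $h$, there are a thin split graph and a planar graph, each with $n\le h^{O(1)}$ vertices, for which every extended formulation of an $n^{1/3}$-approximation of $\mathscr P(G)$ has size $2^{\Omega(h^{1/3})}$.*

*Proof.* Let $a,b$ range over the subsets of $[h]=\{1,\dots,h\}$, and write $t=|a\cap b|$.

*Thin split graphs.* Take a clique on $[h]$ and, for every pair $i<j$, a vertex $v_{ij}$ adjacent to $i$ and $j$. Let $S_b$ consist of $b$ and all $v_{ij}$ with a neighbor in $b$. Let $w^a$ be $2-|a|$ on $a$, one on each $v_{ij}$ with $i,j\in a$, and zero elsewhere. Then
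$$w^a(S_b)=t(2-|a|)+t(|a|-1)-\binom t2=t-\binom t2\le1.$$

A connected set that meets the clique in $b\ne\emptyset$ has weight at most $w^a(S_b)$. Any other connected set has at most one vertex. So $w^ax\le1$ is valid. Apply Theorem 6 with $\sigma=\rho=n^{1/3}\le h^{2/3}$.

*Planar graphs.* Let $H$ be the complete graph on $[h]$ with each edge subdivided twice, and let $H_a$ be the subdivided clique on $a$. Define
$$f_a(x)=x(V(H_a))-|a|-\binom{|a|}2+1.$$
A vertex cover of $H$ that meets $[h]$ in $[h]\setminus b$ has $f_a\ge1-t+\binom t2\ge0$. The first inequality is tight, for all $a$, if the cover uses as few subdivision vertices as possible. Extend such a cover to a connected set $S_b$ of the planar graph $G_H$ with $\phi=0$.

Since $f_a\ge-h^2$ on the unit cube, $f_a+h^2\phi$ is nonnegative on all connected sets of $G_H$. Fix $o\in T$. Obtain a linear function $w^a$ from $-(f_a+h^2\phi)$ by multiplying the constant term by $x_o$. Then:

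- $w^a(S)\le0$ for every connected $S$ containing $o$;
- $w^a(S)\le\mu$ for all $a$ and $S$, for some positive integer $\mu\le h^{O(1)}$;
- $-w^a(S_b)=1-t+\binom t2$.

Let $n_0=|V(G_H)|$ and $p=\mu^2n_0$. Form a planar graph $G$ from $p$ copies of $G_H$ by identifying their vertices $o$. Given $a_1,\dots,a_p$, use $w^{a_i}$ on the $i$th copy and add these functions.

A connected set containing $o$ meets each copy in a connected set containing $o$, so its weight is at most zero. Any other connected set lies in a single copy. Hence all connected sets have weight at most $\mu$.

For the union of the sets $S_{b_1},\dots,S_{b_p}$, one in each copy, the matrix entry is
$$\rho\mu+\sum_{i=1}^p\left(1-t_i+\binom{t_i}2\right),\qquad t_i=|a_i\cap b_i|.$$
Theorem 6 applies on a ground set of size $ph$ with $\sigma=\rho\mu+p$. For $\rho=n^{1/3}\le(pn_0)^{1/3}\le\mu n_0$, we have $\sigma\le2p$. The resulting lower bound is $2^{\Omega(h)}$. ∎

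### 6.3 Proof of the dichotomy

*Proof of Theorem 1.* Suppose that $\mathcal C$ omits a planar graph and a thin split graph. By Lemma 1, it omits the $k\times k$ grid and $M_k$ for some $k$. Then $\eta\le k$ on $\mathcal C$, and Theorem 2 applies. Otherwise $\mathcal C$ contains all planar graphs or all thin split graphs, and Propositions 1 and 2 apply. ∎

*Proof of Corollary 1.* By the closure properties in Lemma 1, the class omits a planar graph exactly when $H$ is planar, and it omits a thin split graph exactly when $H$ is thin split. A thin split graph is planar exactly when its clique part has at most four vertices. ∎

The same arguments give a statement about individual graphs. Let $\mathrm{xc}^*(G)$ be the maximum, over the induced minors $H$ of $G$, of the least size of an extended formulation of $\mathscr P(H)$.

**Corollary 3.** *There is a constant $\delta>0$ such that every graph $G$ satisfies*
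$$\Omega\big(\eta(G)^\delta\big)\le\log\mathrm{xc}^*(G)\le\eta(G)^{O(1)}\log^8n.$$

*Proof.* The upper bound follows from Theorem 2, since $\eta$ does not increase under induced minors. By Lemma 1, the induced minors of $G$ include all planar graphs or all thin split graphs up to some size $\Omega(\eta(G))$. Proposition 2 gives the lower bound. ∎

## 7 Conclusion

Among classes closed under vertex deletion and edge contraction, the planar graphs and the thin split graphs are the only two obstacles to exact quasi-polynomial formulations of connectivity. Forests and graphs of small independence number avoid both, which gives a common explanation for the sparse and dense cases of [23].

Closure under contraction is needed for the lower bound. For example, $\mathscr P(M_k)$ itself has a formulation of size $O(k^2)$: once a clique vertex is selected, the choices in the $k$ triangles $a_ix_iy_i$ are independent.

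Our construction is far too large for practical use, and we have not optimized its exponent. The main remaining question is whether bounded $\eta(G)$ always gives formulations of polynomial size and a polynomial-time algorithm for MWCS.
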